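# Dual-Tree Gauss Transforms for All Bandwidths at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee, Gray and Moore combined dual-tree recursion with Hermite expansions to obtain a hierarchical fast Gauss transform. Their computation serves one bandwidth, their error bounds require nodes of radius below that bandwidth, and they prove no running time. We give translation operators that do not involve the bandwidth, with an error bound uniform in both bandwidth and dimension.

For any $N$ points in $\mathbb R^D$, we make one deterministic precomputation of $O(\kappa N\log N(\log\log N)^2)$ real-arithmetic operations, where $\kappa=2^{O(D)}(1+\ln(1/\varepsilon)/D)^{D+3}$. It yields the leave-one-out Gaussian sum at any data point and any bandwidth, to relative error $\varepsilon$, in $O(\kappa\log^2N)$ operations. The expansion order does not grow with $N$. For fixed $D$ and $\varepsilon$, all $N$ sums at one bandwidth cost $O(N\log N)$. For $D=o(\log N)$ and $\varepsilon=N^{-O(1)}$, the precomputation costs $N^{1+o(1)}$.

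At query points outside the sample, given in advance, the error in a sum $G$ is at most $\varepsilon(G+1)$ rather than $\varepsilon G$. Under the Strong Exponential Time Hypothesis (SETH), neither this restriction nor the exponential dependence on $D$ can be removed.

## 1 Gaussian Summation at Every Bandwidth

Kernel density estimation needs Gaussian sums at many bandwidths, because the right one is not known beforehand. For distinct points $x_j\in\mathbb R^D$ with weights $w_j\ge0$, we study
$$G_i(t)=\sum_{j\ne i}w_j\,e^{-t|x_i-x_j|^2},\qquad t=\frac1{2h^2}.$$
Let $\rho_i$ be the distance from $x_i$ to its nearest neighbor. The accuracy we require, for every $i$ and every $t>0$, is
$$|\widehat G_i(t)-G_i(t)|\le\varepsilon\bigl(G_i(t)+e^{-t\rho_i^2}\bigr).\tag{1}$$

With unit weights, (1) gives relative error $2\varepsilon$ on the leave-one-out sums used in cross-validation, however small they are. The same then holds for the full sums. Repeated points are merged into one point weighted by its multiplicity. A query point outside the sample is a point of weight zero. There (1) gives error at most $\varepsilon(G+1)$, where a classical transform at tolerance $\varepsilon$ gives $\varepsilon N$.

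**Discrete/geometric aspect.** The algorithm of Lee, Gray and Moore [13] controls relative error but has no worst-case time bound. Gray and Moore [6] share one dual-tree traversal among a finite list of bandwidths. The linear bounds of Ram et al. [14] have constants that depend on the data and the kernel. Hashing methods [3] work in high dimension, but they are randomized, cost $\varepsilon^{-2}$, and need a lower bound on the sum.

Worst-case bounds at an arbitrary bandwidth come from work on softmax attention. Gupta et al. [8] discard terms far below the largest and sum polynomial moments of the rest by range searching. This takes time $\widetilde O(N^{2-1/d})$ in fixed dimension $d$, and Gaussian sums correspond to $d=D+1$. Huang and Chen [10] improve the time to the best known bounds for maximum inner product search. Both results allow arbitrary queries, and both are polynomially superlinear except in the lowest dimensions.

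We borrow the windowed moments of [8] and the well-separated pair decomposition of Callahan and Kosaraju [2]. We change the decomposition in two ways:

- The separation required of a node grows with the logarithm of its weight. This keeps the expansion order independent of $N$.
- Close to $x_i$, separation is measured from the empty ball of radius $\rho_i$. This handles arbitrarily small bandwidths.

We prove that the decomposition remains of almost linear size.

**Continuous/approximation aspect.** The fast Gauss transform [7], with the corrected estimates of [1], has absolute error $\varepsilon N$. Running it at tolerance $\varepsilon/N$ costs $(\log N)^{O(D)}$ per point and still gives no relative accuracy on small leave-one-out sums. Strain [16] lets the scale vary between points, again with absolute error.

The three error bounds of [13, Lemmas 2.4–2.6] are also absolute. They require nodes of $\ell_\infty$ radius $rh$ with $r<1$, or $r<1/2$ for node-to-node translation, and their prefactors are exponential in $D$. Lee and Gray [12] removed the size restriction with another truncation, and Wang and Greengard [17] bound Hermite errors for well-separated boxes of any size. Their algorithms are still built for a given bandwidth.

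We instead truncate in powers of $t$, treated as a formal variable. All three translation operators are then exact, and a bandwidth enters only when a sum is requested.

Throughout, we count operations on a real RAM with arithmetic, comparisons, square roots, $\exp$ and $\ln$. The letter $C$ denotes absolute constants, and $O(\cdot)$ hides no dependence on $D$ unless $D$ is said to be fixed.

## 2 Translation Operators and Error Bounds

Fix an order $p$. For a multi-index $\alpha$ and an integer $m\ge0$ with $|\alpha|+m<p$, put $\phi_{\alpha,m}(z)=z^\alpha|z|^{2m}$. These are the monomials of degree below $p$ in the standard lift $\hat z=(z,|z|^2)$. Their number is
$$K=\binom{D+p}{D+1}\le p\,\bigl(e(1+p/D)\bigr)^D.\tag{2}$$
The *moments* of a reference node $R$ about a center $c$, and its *power sums*, are
$$A_{\alpha,m}=\sum_{j\in R}w_j\phi_{\alpha,m}(x_j-c),\qquad M_k(x)=\sum_{j\in R}w_j|x-x_j|^{2k}\quad(0\le k<p).$$
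For $m=0$ the moments are the Hermite moments of [13] without their scale factors. A *local expansion* about $c$ is a linear combination of the functions $\phi_{\alpha,m}(x-c)$.

The first operator turns moments into local expansions.

**Lemma 2.1. Moment-to-local (M2L) translation operator:** *Given the moments of $R$ about the center $x_Q$ of a query node,*
$$M_k(x)=\sum_{|\alpha|+m+l=k}\frac{k!\,(-2)^{|\alpha|}}{\alpha!\,m!\,l!}\,A_{\alpha,l}\,\phi_{\alpha,m}(x-x_Q).$$
*All $p$ expansions can be formed in $O(DpK)$ operations.*

*Proof.* Put $z=x-x_Q$ and $y=x_j-x_Q$, and expand $(|z|^2-2z\cdot y+|y|^2)^k$ by the multinomial theorem. There are at most $pK$ coefficients, each a multiple of one moment. ∎

The second operator computes moments from the leaves upward. It also moves them to $x_Q$ before M2L is applied.

**Lemma 2.2. Moment-to-moment (M2M) translation operator:** *The moments about one center determine those about any other center exactly, in $O(DpK)$ operations.*

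*Proof.* The lift of $z+v$ is $(z+v,\ |z|^2+2v\cdot z+|v|^2)$. It is obtained from $\hat z$ by $2D+1$ elementary steps. Each adds to one coordinate either a constant or a multiple of another coordinate, and the last coordinate is updated first. By the binomial theorem, a step turns a monomial into at most $p$ monomials of no higher degree. It therefore updates all moments in $O(pK)$ operations. ∎

The third operator passes expansions to subsets of a query node.

**Lemma 2.3. Local-to-local (L2L) translation operator:** *A local expansion can be rewritten exactly about any other center in $O(DpK)$ operations.*

*Proof.* Regard it as a polynomial in $\hat z$ and substitute the same elementary steps. ∎

We now introduce the bandwidth. Suppose $Q$ and $R$ lie within distances $r_Q$ and $r_R$ of their centers. Write
$$\delta=|x_Q-x_R|,\quad r=r_Q+r_R,\quad a=(\delta-r)^2,\quad V=4\delta r,\quad W_R=\sum_{j\in R}w_j.$$
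If $\delta\ge r$, every squared distance between $Q$ and $R$ lies in $[a,a+V]$. Given a *base* $\beta\le a$, approximate $G_R(x,t)=\sum_{j\in R}w_je^{-t|x-x_j|^2}$ by
$$\widehat G_R(x,t)=e^{-t\beta}\sum_{k<p}\frac{(-t)^k}{k!}\sum_{j\in R}w_j\bigl(|x-x_j|^2-\beta\bigr)^k.\tag{3}$$
This is a linear combination of $M_0(x),\dots,M_{p-1}(x)$, with coefficients computable in $O(p^2)$ operations. Since the operators are exact, one bound takes the place of the three in [13].

**Lemma 2.4. Error Bound for Nodes of Any Size:** *Let $\delta\ge r$, $x\in Q$ and $\tau=t(a+V-\beta)$. Then*
$$|\widehat G_R-G_R|\le W_R\,e^{-t\beta}\frac{\tau^p}{p!}\le G_R\,e^{\tau}\frac{\tau^p}{p!}.\tag{4}$$
*If $\beta=a>0$, the error is at most $W_R(V/a)^p$ for every bandwidth and dimension. If also $\delta\ge10r$, it is at most $2^{-p}W_R$.*

*Proof.* Each $u=t(|x-x_j|^2-\beta)$ lies in $[0,\tau]$, and the Taylor remainder of $e^{-u}$ has absolute value at most $u^p/p!$. This gives the first inequality. The second follows from $G_R\ge W_Re^{-t\beta-\tau}$. For $\beta=a$, use $e^{-ta}(ta)^p/p!\le1$. Finally, $\delta\ge10r$ gives $V/a\le40/81$. ∎

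By (2) and the next lemma, at a fixed separation no expansion that serves all bandwidths can be shorter by more than a factor $2^{O(D)}p$.

**Lemma 2.5. Lower Bound on the Number of Terms:** *Let $Q,R$ be unit balls with centers $\delta$ apart, and let $0<\varepsilon<1$. Suppose that for every $t>0$ some sum $\sum_{\nu=1}^{K'}f_\nu(x)g_\nu(y)$ is within $\varepsilon$ of $e^{-t|x-y|^2}$ on $Q\times R$. Then $K'\ge m^D$, where $m=\lfloor\ln(1/\varepsilon)/((\delta+2)^2D)\rfloor$.*

*Proof.* Assume $m\ge1$. Take $t=mD$, and place the grid $\{0,\dots,m-1\}^D/(m\sqrt D)$ at each center. The kernel matrix between the grids is
$$e^{-t\delta^2}E_1T^{\otimes D}E_2,\qquad T_{jk}=e^{-(j-k)^2/m},$$
where $E_1,E_2$ are diagonal with entries at least $e^{-2t\delta}$. By Poisson summation, the symbol of the Toeplitz matrix $T$ is
$$\sqrt{\pi m}\sum_{l\in\mathbb Z}e^{-m(\theta+2\pi l)^2/4}\ge e^{-\pi^2m/4}.$$
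So the least singular value of the kernel matrix is at least $e^{-mD(\delta^2+4\delta+\pi^2/4)}>e^{mD}\varepsilon\ge m^D\varepsilon$. An entrywise perturbation of size $\varepsilon$ has norm at most $m^D\varepsilon$, so it leaves the rank equal to $m^D$. ∎

## 3 Algorithm and Results

Let there be between $2$ and $N$ distinct points, of total weight at most $N$, where $N\ge16$. For $0<\varepsilon<1$ set
$$\lambda=D+\ln(1/\varepsilon),\qquad p=\lceil12\lambda\rceil,\qquad S=1+\frac{\ln N}{\lambda},\qquad s_R=64\max\Bigl\{1,\frac{\ln W_R}{\lambda}\Bigr\},$$
with $\ln0=-\infty$.

**Algorithm.** We use the kd-tree that bisects the longest side of each node's bounding box, down to single points. This is the fair split tree of [2], which is built in $D^{O(1)}N\log N$ operations.

The *size* $r_R$ of a node is $\sqrt D$ times the longest side of its bounding box, so it is at least the node's diameter. The center $x_R$ is any point of the node. By convention, the root has a parent of infinite size. The quantities $\delta,r,a,V$ always refer to the pair under consideration.

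```
Split(Q, R)
    if Q = R is a leaf, return
    if δ ≥ s_R · r, output (Q, R)
    else replace the node of larger size by each of its two children, and recurse

Refine(i, R)
    if a − ρ_i² ≥ S · V, output ({i}, R)
    else Refine(i, R.left), Refine(i, R.right)
```

The precomputation begins with three steps.

1. Call Split(root, root). The output partitions the ordered pairs of distinct points. If an output pair has $i\in Q$ with $Q$ internal, then $\rho_i\le r\le\delta/64$. So the nearest neighbor of $x_i$ lies in an output pair of the form $(\{i\},R)$.

2. For each $i$, put the nodes $R$ of these pairs in a heap with key $|x_i-x_R|-r_R$. Replace the minimum by its children until the minimum is a leaf. Keys are lower bounds on distances and are exact at leaves, so this finds $\rho_i$.

3. Replace each output pair $(\{i\},R)$ having $\delta<4\rho_i$ by the output of Refine$(i,R)$. Refine stops at a leaf at the latest, since there $V=0$ and $a\ge\rho_i^2$.

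The pairs produced by Refine are *near blocks*. The remaining pairs from step 1 are *far blocks*. They have the following properties.

- For each $i$, the nodes $R$ of the blocks with $i\in Q$ partition the other points.
- A far block has $\delta\ge s_Rr$, and $\delta\ge4\rho_i$ for all $i\in Q$.
- Every block has $V\le a$, and $\rho_i^2\le a$ for all $i\in Q$.
- In every call of Split, the parents of both nodes have size at least $\max(r_Q,r_R)$, because the larger node is always the one split.

**Size of the decomposition.** We need three geometric facts. The first is the packing argument of [2], with the dependence on $D$ made explicit. The second is a standard property of farthest-first nets [5, 9]. The third adapts the angle argument that [2] uses for all nearest neighbors.

Call a node *$k$-live* if its size is below $2^{k+1}$ and its parent's size is at least $2^k$.

**Lemma 3.1. Packing Bounds:** *Let $s\ge1$.*

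*(a) At most $(13s)^D$ disjoint nodes whose parents have size at least $b>0$ can meet a ball of radius $sb$. At most $(D+1)(13s)^D$ $k$-live nodes meet a ball of radius $s2^k$.*

*(b) Every finite set $Z$ has $2^k$-separated subsets $Z_k$, $k\in\mathbb Z$, with each point of $Z$ within $2^k$ of $Z_k$, such that only $O(|Z|\log2s)$ pairs $(z,k)$ are $s$-crowded. Here $(z,k)$ is $s$-crowded if $z\in Z_k$ and another point of $Z_k$ lies within $s2^k$ of $z$.*

*(c) Let $R$ be an internal node and $\delta_i=|x_i-x_R|$. At most $C^D\log2s$ indices $i$ satisfy $r_R\le\delta_i\le\min\{5\rho_i,\ \rho_i+6sr_R\}$.*

*Proof.* (a) Give the root a smallest enclosing axis-parallel cube as its cell, and cut cells by the splitting hyperplanes. By induction, every side of a nonroot node's cell is at least half the longest side of its parent's bounding box.

Each cell in question therefore contains a cube of side $b/(2\sqrt D)$ that meets the ball. These cubes have disjoint interiors and lie in a ball of radius $3sb/2$. The unit ball has volume at most $(2\pi e/D)^{D/2}$, so there are at most $(3\sqrt{2\pi e}\,s)^D\le(13s)^D$ cubes.

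Sizes halve within $D$ levels of the tree. In a chain of $k$-live nodes, all but the lowest have size in $[2^k,2^{k+1})$, so the chain has at most $D+1$ members. Hence the $k$-live nodes form at most $D+1$ families of disjoint nodes.

(b) Order $Z$ by repeatedly taking the point farthest from those already taken. Let $\gamma(z)$ be that distance, with $\gamma=\infty$ for the first point. Then $|z-z'|\ge\min(\gamma(z),\gamma(z'))$, and $Z_k=\{z:\gamma(z)\ge2^k\}$ has the stated separation and covering properties.

Call $(z,k)$ *recent* if $2^k\le\gamma(z)\le2s2^k$. There are at most $|Z|(\log_2s+2)$ recent pairs. For fixed $k$, the crowded points that are not recent are more than $2s2^k$ apart. The neighbors that make them crowded are therefore distinct, and these neighbors are recent. So the crowded pairs number at most twice the recent pairs.

(c) The points with $b\le\delta_i<2b$ are $b/5$-separated, so there are at most $21^D$ of them. Thus $O(21^D\log2s)$ indices have $\delta_i<12sr_R$.

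For two remaining indices with $\delta_i\ge\delta_j$, let $u_i,u_j$ be the unit directions from $x_R$. Then
$$\delta_i-\delta_j/2\le\delta_i-6sr_R\le\rho_i\le|x_i-x_j|\le\delta_i-\delta_j+\delta_j|u_i-u_j|.$$
So $|u_i-u_j|\ge1/2$, which allows at most $5^D$ indices. ∎

Requiring separation $S$ of every pair could produce about $S^DN$ blocks. The next lemma shows that our two rules avoid this.

**Lemma 3.2. Number of Blocks:** *There are at most $C^DN\log^2(2S)$ blocks. Steps 1–3 take $C^DN(\log N+\log^2(2S))$ operations.*

*Proof.* We count the calls that recurse.

*Step 1.* Such a call has $\delta<s_Rr$. Choose $k$ with $2^k\le\max(r_Q,r_R)<2^{k+1}$. Both nodes are $k$-live, and $r<2^{k+2}$. Let $u\ge1$ be the least power of two with $\delta<256u2^k$.

If $u=1$, the larger node determines $k$, and Lemma 3.1(a) leaves $C^D$ choices for the other. This accounts for $C^DN$ calls.

Now fix $u\ge2$. Then $s_R>\delta/r>32u\ge64$, so
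$$W_R>e^{\lambda u/2}.$$
In particular $u<2S$. Choose one point from each minimal node of weight above $e^{\lambda u/2}$, and let $Z$ be the set of chosen points. These nodes are disjoint, so $|Z|\le Ne^{-\lambda u/2}$. Moreover, $R$ contains a point of $Z$.

Apply Lemma 3.1(b), with $s=600u$, to $Z$ and to the whole point set $X$. Assign to the call a triple $(k,y,z)$, where $y\in X_k$ is within $2^k$ of $x_Q$ and $z\in Z_k$ is within $3\cdot2^k$ of $x_R$. Then $|y-z|\le260u2^k$. By Lemma 3.1(a), each triple is assigned at most $C^D$ calls. There are two cases.

- *The pair $(z,k)$ is not crowded.* Then $z$ is the only point of $Z_k$ within $260u2^k$ of $y$, so $(y,k)$ determines the triple. A point of $X_k$ within $2^k$ of $x_R$ differs from $y$, since $\delta\ge256\cdot2^k$, and it lies within $258u2^k$ of $y$. Hence $(y,k)$ is crowded in $X$. There are $O(N\log2u)$ such triples.

- *The pair $(z,k)$ is crowded.* There are $O(|Z|\log2u)$ choices of $(z,k)$, each with at most $(521u)^D$ choices of $y$. Since $\lambda\ge D$, we have $u^De^{-\lambda u/2}\le(ue^{-u/2})^D\le1$. There are at most $C^DN\log2u$ such triples.

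Summing over the $O(\log2S)$ values of $u$ gives $C^DN\log^2(2S)$ calls.

*Step 3.* Every call descends from a pair with $64r\le\delta<4\rho_i$, so it satisfies $63r\le\delta\le5\rho_i$. Also $\delta\ge\rho_i$, because $x_R$ is a point other than $x_i$. If the call recurses, then $\delta^2-\rho_i^2<(4S+2)\delta r$, whence $\delta-\rho_i<6Sr$. By Lemma 3.1(c), each $R$ occurs in at most $C^D\log2S$ such calls.

*Step 2.* The heaps are initialized in linear time. An internal node removed from the heap of $i$ has $63r\le\delta\le\rho_i+r$. By Lemma 3.1(c) with $s=1$, there are at most $C^DN$ removals in total. Each costs $O(D+\log N)$. ∎

**Accumulated error.** The blocks were chosen without a bandwidth. We now show that they serve every bandwidth at the order $p=\lceil12\lambda\rceil$, which is independent of $N$.

**Lemma 3.3. Error Bound for a Complete Sum:** *Fix $i$ and $t>0$. Treat each block with $i\in Q$ in one of two ways:*

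- *omit it, which is allowed if $t(a-\rho_i^2)\ge S\lambda$;*
- *use (3) with a base $\beta\in[a-\lambda/t,\,a]$, which is allowed for every far block, and for a near block if $t(a-\rho_i^2)\le2S\lambda$.*

*Then the total satisfies (1).*

*Proof.* The omitted blocks contribute at most $Ne^{-t\rho_i^2-S\lambda}=e^{-\lambda}e^{-t\rho_i^2}$.

Call a retained block *narrow* if $tV\le2\lambda$, and *wide* otherwise. Retained near blocks are narrow, by the stopping rule of Refine. A narrow block has $\tau\le3\lambda$, so by (4) its relative error is at most
$$e^{3\lambda}(3e\lambda/p)^p\le e^{3\lambda}(e/4)^{12\lambda}\le e^{-\lambda}.$$
The narrow blocks therefore contribute error at most $e^{-\lambda}G_i(t)$.

A wide block is far. Put $T=t\delta^2$. Then
$$64\le s_R\le\delta/r=4T/(tV)<2T/\lambda.$$
It follows that $T>32\lambda$ and $\ln W_R\le\lambda s_R/64\le T/32$. We also have $tV\le T/16$, $ta\ge31T/32$ and $t\rho_i^2\le T/16$. By (4) and $\tau^p/p!\le e^\tau$, the error of the block is at most
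$$W_R\,e^{-ta+2\lambda+tV}\le W_R\,e^{-ta+2tV}\le e^{-T/2}e^{-t\rho_i^2}.$$

Consider the wide blocks with $2^l\lambda\le T<2^{l+1}\lambda$, where $l\ge5$, and put $b=\sqrt{2^l\lambda/t}$. Their nodes $R$ are disjoint and meet the ball of radius $2b$ about $x_i$. Their parents have size at least
$$r/2>\delta\lambda/(4T)>b/2^{l+3}.$$
By Lemma 3.1(a), there are at most $(208\cdot2^l)^D$ of them. Since $\lambda\ge D\ge1$, the total error of the wide blocks is at most
$$e^{-t\rho_i^2}\sum_{l\ge5}\bigl(208\cdot2^le^{-2^{l-1}}\bigr)^{\lambda}\le e^{-t\rho_i^2}\,10^{-3\lambda}.$$

The three contributions sum to at most $e^{-\lambda}(G_i(t)+2e^{-t\rho_i^2})$, and $e^{-\lambda}\le\varepsilon/2$. ∎

**Results.** Put $\kappa=C^D(1+\ln(1/\varepsilon)/D)^{D+3}$. By (2), for suitable $C$ this bounds $Dp^2K$ times the factor exponential in $D$ from Lemma 3.2.

**Theorem 3.4. Gauss Transform for All Bandwidths:** *Let at most $N$ distinct points in $\mathbb R^D$ have nonnegative weights of total at most $N$, and let $0<\varepsilon<1$.*

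*(a) A deterministic algorithm, given no bandwidth, builds a data structure in $O(\kappa N\log N(\log\log N)^2)$ operations. For any $i$ and any $h>0$, the structure returns a value satisfying (1) in $O(\kappa\log^2N)$ operations.*

*(b) For one given bandwidth, values satisfying (1) at all the points can be computed in $O(C^DN\log N+\kappa N(\log\log N)^2)$ operations.*

*Proof.* Compute the blocks, and compute the moments of all nodes by M2M. For each block, use M2M and M2L to obtain the local expansions of its $p$ power sums about $x_Q$. Since $\log2S=O(\log\log N)$, this work fits within both bounds.

(a) Number the points in leaf order, so that each $Q$ is an interval. Build a balanced binary tree on this order. Each of its nodes has a center and $p$ local expansions, initially zero.

Insert the blocks in increasing order of $a$. To insert a block, write $Q$ as a disjoint union of $O(\log N)$ nodes of the balanced tree, and add the block's expansions to each of them by L2L. Keep every version of the tree by path copying [15]. An insertion costs $O(Dp^2K\log N)$, which gives the preprocessing bound.

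Given $i$ and a threshold $\theta$, find by binary search the version holding exactly the blocks with $a<\theta$. Evaluate at $x_i$ the expansions on the path to leaf $i$, and add the results. In $O(DpK\log N)$ operations this gives, for all $k<p$,
$$\sum_{\substack{(Q,R):\ i\in Q\\ a<\theta}}\ \sum_{j\in R}w_j|x_i-x_j|^{2k}.$$

To answer the query $(i,t)$, do this at the thresholds $\beta_l=\rho_i^2+l\lambda/t$ for $0\le l\le\lceil S\rceil$. Consecutive differences give the power sums of the blocks with $\beta_l\le a<\beta_{l+1}$. Apply (3) to them with base $\beta_l$, and sum over $l$.

No block with $i\in Q$ has $a<\beta_0$, and $S\le\lceil S\rceil\le2S$. So Lemma 3.3 applies. The cost is $O(S\,DpK\log N)=O(\kappa\log^2N)$.

(b) Omit the near blocks with $t(a-\rho_i^2)\ge S\lambda$. For each other block, (3) with $\beta=a$ is a single local expansion, which we add to the kd-tree node $Q$. Push the expansions down to the leaves by L2L and evaluate them. Lemma 3.3 applies again. ∎

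For fixed $\varepsilon$ we have $\kappa=2^{O(D)}$, and $D$ does not appear in the exponent of $\log N$. If $D$ is also fixed, part (b) costs $O(N\log N)$. If $D=o(\log N)$ and $\varepsilon=N^{-O(1)}$, then $\kappa=N^{o(1)}$. In part (a), each point may use its own bandwidth, chosen after seeing earlier answers.

The same blocks let us optimize the two usual cross-validation scores over all $h>0$. For unit weights put $F(t)=\sum_iG_i(t)$. The least-squares score is $\mathrm{CV}(h)=(t/\pi)^{D/2}g(t)$, where
$$g(t)=2^{-D/2}\Bigl(\frac1N+\frac{F(t/2)}{N^2}\Bigr)-\frac{2F(t)}{N(N-1)}.$$
Up to a constant, the mean leave-one-out log-likelihood is
$$\ell(t)=\frac1N\sum_i\ln G_i(t)+\frac D2\ln t.$$

**Corollary 3.5. Global Bandwidth Selection:** *Let $N$ distinct points have unit weights.*

*(a) In $C^DN(1+\ln(N/\varepsilon)/D)^{D+O(1)}$ operations one can find $\hat h$ such that*
$$\mathrm{CV}(\hat h)\le\mathrm{CV}(h)+\frac{\varepsilon}{N(4\pi h^2)^{D/2}}\qquad\text{for every }h>0.$$

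*(b) With $O(\sqrt{D/\varepsilon}\,\log N)$ applications of Theorem 3.4(b) at tolerance $\varepsilon/20$, one can maximize $\ell$ to within $\varepsilon$.*

*Proof.* (a) Put $\eta=\varepsilon2^{-D/2}/N$. Build the blocks at tolerance $\varepsilon/(12N)$, so that $3e^{-\lambda}\le\eta/4$. Pairing a block's local coefficients with the moments of $Q$ gives $\sum_{i\in Q,j\in R}|x_i-x_j|^{2k}$ for $k<p$. Sort the blocks by $a$ and form prefix sums of these vectors.

Cut the $t$-axis at all points $\lambda/a$ and $2\lambda/a$. On each resulting piece $I$, endpoints included, approximate $F(t)$ as follows. Use (3) with base zero for the blocks having $ta\le\lambda$ throughout $I$, and omit the rest. Treat $F(t/2)$ in the same way.

Since $V\le a$, every retained exponent is at most $2\lambda$. Each pair of points, whether retained or omitted, therefore incurs error at most $e^{-\lambda}$. We obtain a polynomial $P_I$ of degree below $p$ with $|P_I-g|\le\eta/4$ on $I$. If $I$ has right endpoint $t_I<\infty$, then $|P_I'|\le6\lambda e^{2\lambda}/t_I$ on $I$. On the unbounded piece, $P_I$ is a positive constant.

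Minimize $t^{D/2}(P_I(t)+\eta/2)$ over all $I$ and $t\in I$. Since $g(0^+)<-1$, the minimum is negative. It is attained at a point $t^*$ of a bounded piece, which is either an endpoint or a root of $\frac D2(P_I+\eta/2)+tP_I'$.

As candidates on each bounded piece, take its positive endpoints and upper approximations to these roots within the piece, accurate enough to change $P_I$ by at most $\eta/4$. Sturm sequences and $O(\lambda)$ bisections per root find them in $\lambda^{O(1)}$ operations. Pieces with $P_I+\eta/2\equiv0$ are skipped.

Return the candidate $\hat t$ that minimizes $t^{D/2}(P_I(t)+\eta/4)$. Let $t'\ge t^*$ be the candidate belonging to $t^*$, in the piece $I$. Then for every $t>0$,
$$\hat t^{D/2}g(\hat t)\le t'^{D/2}\bigl(P_I(t^*)+\tfrac\eta2\bigr)\le (t^*)^{D/2}\bigl(P_I(t^*)+\tfrac\eta2\bigr)\le t^{D/2}(g(t)+\eta).$$
Dividing by $\pi^{D/2}$ proves (a).

(b) Let $m$ be the mean of the $\rho_i^2$. Then $\ell(t)=-mt+\frac D2\ln t+\psi(t)$, where
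$$\psi(t)=\frac1N\sum_i\ln\sum_{j\ne i}e^{-t(|x_i-x_j|^2-\rho_i^2)}$$
is convex and nonincreasing, with values in $[0,\ln N]$. Put $t_1=D/(2m)$. The function $\ell$ decreases beyond $t_1$, and it is below $\ell(t_1)$ for $t<t_1/(eN^{2/D})$.

Cover the remaining range by a geometric grid of ratio $1+\sqrt{\varepsilon/D}$. Between consecutive grid points, $\frac D2\ln t$ exceeds its chord by at most $\varepsilon/16$. By convexity of $\psi$, some grid point is therefore within $\varepsilon/16$ of the maximum. Each computed value of $\ell$ has error at most $\varepsilon/5$, so the best computed grid point suffices. ∎

Finally, we show that the two main limitations of Theorem 3.4 are conditionally necessary.

**Proposition 3.6. Limits on Dimension and Queries:** *Assume SETH, and let $\eta>0$. Consider points with $O(\log N)$-bit integer coordinates, unit reference weights, and floating-point output.*

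*(a) The leave-one-out sums at a given bandwidth cannot be computed within a factor $2$ in time $2^{o(D)}N^{3/2-\eta}$.*

*(b) The sums at $N$ arbitrary query points cannot be computed within a factor $2$ in time $2^{O(D)}N^{2-\eta}$.*

*Proof.* If the nearest contributing point is at distance $\rho$, the sum lies in $[e^{-t\rho^2},Ne^{-t\rho^2}]$. For $t=\lceil3\ln(2N)\rceil$, a factor-$2$ approximation therefore determines the integer $\rho^2$.

Karthik and Manurangsi [11] prove that, under SETH, for each $\eta>0$ there is a $c$ such that closest pair on $\{0,1\}^{c\log N}$ cannot be solved in time $O(N^{3/2-\eta})$. This gives (a).

Chen [4] proves that, under SETH, bichromatic Euclidean closest pair with $O(\log N)$-bit coordinates requires time $N^{2-o(1)}$ in dimension $2^{O(\log^*N)}$. This gives (b). ∎

**Discussion.** The aim of [13] was efficiency across all bandwidth scales. For sums at the data points, Theorem 3.4 provides it in the worst case, from a single precomputation, with no dependence on the distribution or spread of the data. The constants in $C^D$ are large, and we have neither implemented the method nor analyzed rounding errors. It remains open whether the all-bandwidth structure can be built in $O(N\log N)$ operations with $O(\log N)$ query time for fixed $D$ and $\varepsilon$.
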